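# Dimension Matters: Maximization Bias for Arbitrary Test Distributions and the Sharp Threshold for Removing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximization bias is the gap between the predicted and true click rates of the items that a model itself ranks highest. Fan, Si and Zhang quantified it for generalized linear models with Gaussian test features in fixed dimension, up to an $O(1/N)$ remainder. We remove both restrictions. In fixed dimension, we find the exact coefficient of $1/N$ for non-Gaussian features. For rotation-invariant training features, we give a formula for the realized bias in any dimension $d\ge3$ and for any test distribution with bounded second moments. We then turn this formula into a debiasing meta-algorithm. For logistic regression with Gaussian training features, it attains the exact minimax error exponent whenever $d\to\infty$ and $d=o(N)$. The bias can be removed to accuracy $N^{-1/2+o(1)}$ up to an explicit dimension $d_*\asymp N/\log N$, and at no larger multiple of $d_*$. Without selection, the threshold is $4d_*$. When $d\asymp N$, no method has a polynomial rate.

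## 1 Introduction

An advertising recommendation system uses one fitted model both to choose items and to price them:

(1) It fits a click model to $N$ previously displayed items.

(2) It scores a candidate pool, whose features may look very different from the training features.

(3) It keeps the top $\alpha$ fraction of the pool and bids the predicted click rates.

Step (3) favors items with positive estimation errors, so the bids are too high. Fan, Si and Zhang (2023, Theorem 4.1) express this *maximization bias* as a one-dimensional integral plus $O(1/N)$, assuming Gaussian test features and fixed dimension. Their formula motivates variance-adjusting debiasing (VAD), which shrinks the logit linearly.

Three questions remain. First, in fixed dimension their integral is itself $O(1/N)$, so it does not determine the leading term. Second, real candidate pools are high-dimensional and largely categorical. Third, their theorem does not say how accurately the bias can be removed using data. The following example shows that Gaussianity matters for the choice of correction.

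**Example 1.** Fit logistic regression to standard Gaussian training features. Let the pool consist of $d$ ads with one-hot features $\sqrt d\,e_j$. Half have true logit $1$ and half have true logit $-1$. Suppose $d\to\infty$ and $d=o(N/\log N)$. The ranking separates the two groups, but within a group it is pure noise. With probability tending to one, every affine correction of the logit, including VAD and Platt scaling, leaves a bias of at least $c\sqrt{d/N}$ at some $\alpha\in\{1/4,1/2,1\}$ (Appendix A.4). For $d=N^{0.9}$ this is of order $N^{-0.05}$, whereas our correction leaves $N^{-1/2+o(1)}$.

Our contributions are as follows.

(1) We quantify the bias without Gaussian test features. Theorem 4.1 gives the exact leading term in fixed dimension. Theorem 4.2 covers growing dimension, discrete pools and all $\alpha$ at once, with a remainder that is optimal up to a logarithm.

(2) We give a meta-algorithm with a finite-sample guarantee (Theorem 5.1). It uses no test labels and leaves the selected sets unchanged.

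(3) We prove a matching lower bound for all methods, including the constant in the exponent (Theorem 6.1). Selection lowers the critical dimension by a factor of exactly four.

## 2 Related Work

Besides Fan, Si and Zhang (2023), the closest results concern calibration when $d\asymp N$. Building on Sur and Candès (2019), Bai et al. (2021) compute the limiting overconfidence of logistic regression. Li and Sur (2025) use the estimators of Bellec (2022) to construct a consistent calibrator. Both calibration papers take the test distribution equal to the Gaussian training distribution, and both prove limits without rates. We keep their training model, allow arbitrary test distributions, and determine the optimal rate. Our lower bound shows that the worst-case rate under shift is slower than every power of $N$ in their regime.

Selection effects also arise in optimization. Iyengar et al. (2023) derive first-order corrections in fixed dimension, and Theorem 4.1 is a calculation of that type. Gupta et al. (2021) debias linear objectives with many noisy coefficients. Somani et al. (2026) recalibrate after selection using labels of the selected items, which are unavailable here.

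For independent observations, estimating sums over selected units is an empirical Bayes problem (Zhang, 2005; Greenshtein et al., 2008). It is related to deconvolution of linear functionals (Butucea and Comte, 2009; Pensky, 2017). Rates of the form $e^{-c\sqrt{\log N}}$ are familiar from density deconvolution (Butucea and Tsybakov, 2008). In our problem all candidates share one estimation error, its scale is unknown, and a competing method may use the entire labeled sample.

We borrow several tools. The representation (1) below is standard (see Zhao et al., 2022). Our moment estimators follow Chen et al. (2024), and our regularized Fourier inversion follows the ridge idea of Hall and Meister (2007). The lower bound uses two priors, as in Lepski et al. (1999), with the oscillating perturbations customary in deconvolution.

## 3 Preliminaries and Problem Setting

In both training and testing, $Y\mid X\sim\mathrm{Ber}(\phi(\beta_*^\top X))$, where $X\in\mathbb R^d$ and $r=\|\beta_*\|>0$. The estimator $\hat\beta$ is fitted on $N$ i.i.d. samples. Test features have law $Q$, and $\mathbb E_Q$ integrates over $X\sim Q$ with the data held fixed. The true and fitted scores are
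$$U=\beta_*^\top X,\qquad S=\hat\beta^\top X .$$

For $\alpha\in(0,1]$, the selection weight is $w_\alpha=\mathbf 1\{S>q_\alpha\}+c_\alpha\mathbf 1\{S=q_\alpha\}$. Here $q_\alpha$ and $c_\alpha\in[0,1]$ are chosen so that $\mathbb E_Qw_\alpha=\alpha$, and $q_1=-\infty$. The true value of the selected set, and the maximization bias of a predictor $g(S)$, are
$$V(\alpha)=\mathbb E_Q[\phi(U)w_\alpha],\qquad B_\alpha(g)=\frac{\mathbb E_Q[g(S)w_\alpha]-V(\alpha)}{\alpha}.$$
Fan, Si and Zhang study $\mathbb E B_\alpha(\phi)$. When $Q$ is known, estimating the bias is equivalent to estimating $V$. We write $\|\cdot\|_\infty$ for the supremum over $\alpha$.

Our results in growing dimension use two assumptions.

**Assumption 3.1** (Symmetric training). We have $d\ge3$, the training features have a rotation-invariant law, and the learner is equivariant: replacing every $X_i$ by $OX_i$, for orthogonal $O$, replaces $\hat\beta$ by $O\hat\beta$.

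Equivariant learners include the maximum likelihood estimator (MLE, set to zero unless it exists uniquely), its ridge-penalized version, and gradient descent from zero. Training features $\mathcal N(0,\Sigma_0)$ are covered after whitening, which does not change the scores of the MLE.

**Assumption 3.2** (Test moments). $\mathbb E_Q[XX^\top]\preceq LI_d$ for some $L\ge1$.

No density or density ratio is required. In particular, $Q$ can be the empirical distribution of a candidate pool.

Under Assumption 3.1, orthogonal maps fixing $\beta_*$ preserve the law of $\hat\beta$. Hence
$$\hat\beta=a\beta_*+su, \tag{1}$$
where $s\ge0$, and $u$ is uniform on the unit sphere of $\beta_*^\perp$ and independent of $(a,s)$. When $a>0$, define
$$Z=S/a,\qquad \tau=\frac{s}{a\sqrt{d-1}} .$$
Typically $\tau\asymp N^{-1/2}$. For the logistic MLE with Gaussian features, Lemma A.3 proves this when $d\to\infty$ and $d=o(N)$. Sur and Candès (2019) give it in the proportional regime where the MLE exists.

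Throughout, $G\sim\mathcal N(0,1)$ and $n_\sigma$ is the $\mathcal N(0,\sigma^2)$ density.

## 4 Quantifying Maximization Bias without Gaussian Test Features

We begin in fixed dimension, where no symmetry is needed.

**Theorem 4.1.** Fix $d$ and $\alpha\in(0,1)$. Suppose that:

- $\phi$ has bounded continuous first and second derivatives;
- $Q$ has a continuous density $p(x)\le C(1+\|x\|)^{-d-3}$, and the density $f$ of $U$ is positive at its $(1-\alpha)$-quantile $q$;
- $\Delta=\hat\beta-\beta_*$ satisfies $N\mathbb E\Delta\to b$ and $N\mathbb E\Delta\Delta^\top\to\Omega$, and $N\|\Delta\|^2$ is uniformly integrable.

Then
$$N\,\mathbb EB_\alpha(\phi)\to
\mathbb E_Q\Big[\phi'(U)b^\top X+\tfrac12\phi''(U)X^\top\Omega X\,\Big|\,U\ge q\Big]
+\frac{\phi'(q)f(q)}{\alpha}\operatorname{tr}\big(\Omega\operatorname{Cov}_Q(X\mid U=q)\big).$$

**Remark.** The conditions on $\Delta$ are the moment form of the classical MLE expansions used by Fan, Si and Zhang. Under them, the theorem identifies the sum of their integral and their remainder. The first term averages the pointwise model bias, and the second is due to selection.

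We next treat the realized bias in arbitrary dimension.

**Theorem 4.2.** Suppose Assumptions 3.1 and 3.2 hold and $\phi$ is $K$-Lipschitz. On $\{a>0\}$, define
$$h(z)=\mathbb E_Q\big[(\phi(z)-\phi(U))\,n_{\tau\|X\|}(z-U)\big],$$
where points with $\tau\|X\|=0$ contribute zero. For all $g$ and $\alpha$,
$$\alpha B_\alpha(g)=\mathbb E_Q\big[(g(S)-\phi(S/a))w_\alpha\big]+\int_{q_\alpha/a}^\infty h(z)\,dz+\mathrm{Rem}_\alpha . \tag{2}$$
The remainder does not depend on $g$, and for an absolute constant $C$,
$$\mathbb E\big[\|\mathrm{Rem}\|_\infty\mid a,s\big]\le CK\sqrt L\,\tau\log d .$$

**Remark.**

1. The first term in (2) is an error of scale. The second is the bias that would arise if each candidate $x$ had its own Gaussian noise of standard deviation $\tau\|x\|$. The dependence between candidates affects only the remainder.
2. Taking $g(S)=\phi(\lambda S+(1-\lambda)\mathbb E_QS)$ gives the counterpart of Corollary 4.2 of Fan, Si and Zhang.
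3. When $\tau\asymp N^{-1/2}$, the bias can have order $\sqrt{d/N}$, as in Example 1, while the remainder is $O(N^{-1/2}\log d)$.
4. The remainder bound is optimal up to the logarithm. For the logistic link and a point mass at a unit vector orthogonal to $\beta_*$, $\mathrm{Rem}_1$ has order $\tau$ when $\tau\le 1$.

## 5 Deconvolution Debiasing Meta-algorithm

From now on, $\phi(z)=1/(1+e^{-z})$, the training features are $\mathcal N(0,I_d)$, and $r\in[r_0,R]$ for fixed $0<r_0<R$. The law $Q$ is known. We also have $m\ge N/\log N$ independent labeled validation samples from the *training* distribution. Put
$$\kappa(r)=\mathbb E\phi'(rG),\qquad \ell=\sqrt{\log N},\qquad \varepsilon=N^{-1/2},\qquad \bar t=2\ell^2,\qquad \gamma(x)=e^{-x^2/2}.$$

The integral in (2) involves the unobserved score $U$. We replace it by an average of a function of $Z$ that has almost the same mean. For $|t|\le\bar t$, let $k_t(\nu)=\int_t^{\bar t}e^{-i\nu z}dz$, and define
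$$M_\sigma(\omega,\nu)=\frac{\gamma(\sigma(\omega+\nu))-\gamma(\sigma\nu)}{2i\sinh(\pi\omega)\,[\gamma(\sigma(\omega+\nu))+\varepsilon]},$$
$$\psi_t(z,\sigma)=\frac1{2\pi}\iint k_t(\nu)M_\sigma(\omega,\nu)e^{i(\omega+\nu)z}\,d\omega\,d\nu .$$
The function $\psi_t$ is real-valued.

**Algorithm 1** (Deconvolution debiasing).

1. **Input:** $\hat\beta$, the validation samples, $Q$, the constants $r_0,R,L$, and a class $\mathcal G$ of maps $\mathbb R\to[0,1]$.
2. With $v=\hat\beta/\|\hat\beta\|$ and $W_i=(Y_i-\frac12)X_i$ on the validation set, compute
$$\hat\mu_1=\frac1m\sum_iv^\top W_i,\qquad
\hat\mu_2=\Big(\frac1{m(m-1)}\sum_{i\ne j}W_i^\top(I-vv^\top)W_j\Big)_+^{1/2}.$$
3. Let $\hat\mu=(\hat\mu_1^2+\hat\mu_2^2)^{1/2}$, and let $\hat r$ minimize $|r\kappa(r)-\hat\mu|$ over $[r_0,R]$. Set
$$\hat\lambda=\hat r\hat\mu/\hat\mu_1,\qquad \hat\tau=\hat r\hat\mu_2/(\hat\mu_1\sqrt{d-1}),\qquad \hat Z=\hat\lambda v^\top X .$$
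4. Let $\hat t_\alpha$ be the point of $\mathcal T=\varepsilon\mathbb Z\cap[-\bar t,\bar t]$ nearest to $\hat\lambda q_\alpha/\|\hat\beta\|$. Compute, and clip to $[0,1]$,
$$\hat V(\alpha)=\mathbb E_Q[\phi(\hat Z)w_\alpha]-\mathbb E_Q\big[\psi_{\hat t_\alpha}(\hat Z,\hat\tau\|X\|)\mathbf 1\{\|X\|^2\le Ld\}\big].$$
If $\hat\beta=0$ or $\hat\mu_1\le0$, set $\hat V=0$ instead.
5. **Output:** a map $\hat g\in\mathcal G$ that minimizes $\sup_\alpha|\mathbb E_Q[g(S)w_\alpha]-\hat V(\alpha)|$ to within $\varepsilon$.

The system still ranks by $S$, and it bids $\hat g(S)$. Only this scalar map is added at serving time.

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2 hold and $N\ge100$. There is $C=C(r_0,R,L)$ such that, on $\{a>0,\ s>0\}$,
$$\mathbb E\big[\|\hat V-V\|_\infty\mid a,s\big]\le C(\log N)^C\Big(\tau+\frac1{N\tau}\Big)\exp\Big\{\frac12\Big(\ell-\frac{\pi}{\tau\sqrt{Ld}}\Big)_+^2\Big\}+Q(\|X\|^2>Ld).$$

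Two applications of the triangle inequality transfer this bound to the output.

**Corollary 5.2.** We have
$$\sup_\alpha\alpha|B_\alpha(\hat g)|\le\inf_{g\in\mathcal G}\sup_\alpha\alpha|B_\alpha(g)|+2\|\hat V-V\|_\infty+\varepsilon .$$

If $\mathcal G$ contains all measurable maps, the infimum is zero, attained by $g(S)=\mathbb E_Q[\phi(U)\mid S]$. If bids must be monotone in the score, take $\mathcal G$ to be the nondecreasing maps. The output then competes with the best monotone calibrator, including VAD with an oracle shrinkage factor. For a finite pool, Step 5 is a linear program in both cases.

## 6 Optimality Results

Take $m=\lceil N/\log N\rceil$, so that a vanishing fraction of the labels is held out. Let $\mathcal P$ contain all pairs $(\beta_*,Q)$ satisfying $r_0\le\|\beta_*\|\le R$, Assumption 3.2, and $Q(\|X\|^2>Ld)\le N^{-1/2}$. Define
$$J=\frac{\kappa(R)N}{Ld},\qquad \Lambda=\frac12\log N-\frac12\big(\sqrt{\log N}-\pi\sqrt J\big)_+^2 .$$

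**Theorem 6.1.** Let $\hat\beta$ be the MLE, let $d\to\infty$ with $d=o(N)$, and fix $\eta\in(0,1)$.

(a) Algorithm 1 satisfies
$$\sup_{\mathcal P}\mathbb P\big(\|\hat V-V\|_\infty>e^{-(1-\eta)\Lambda}\big)\to0 .$$

(b) Every estimator $\tilde V$ based on $Q$ and all $N+m$ labeled samples satisfies
$$\liminf_{N\to\infty}\ \sup_{\mathcal P}\mathbb P\big(\|\tilde V-V\|_\infty>e^{-(1+\eta)\Lambda}\big)\ge\tfrac12 .$$

(c) For estimating only $V(1)$, where there is no selection, the same upper and lower bounds hold with $\Lambda_0=\min\{\frac12\log N,\ \pi\sqrt{J\log N}\}$ in place of $\Lambda$. The upper bound uses a variant of Algorithm 1.

(d) If instead $d\asymp N$, then (b) holds for every learner with error level $e^{-C\sqrt{\log N}}$, for some constant $C$.

Any data-dependent predictor $\tilde f(x)$ defines an estimator $\tilde V(\alpha)=\mathbb E_Q[\tilde f(X)w_\alpha]$. Thus (b) also limits every method of debiasing these selected sets, and Corollary 5.2 attains the limit.

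To see the threshold, put
$$d_*=\frac{\pi^2\kappa(R)}{L}\cdot\frac N{\log N},$$
and suppose $d/d_*\to\rho<\infty$. The optimal error is $N^{-c+o(1)}$, with $c$ as follows.

| | $\rho\le1$ | $1<\rho\le4$ | $\rho>4$ |
|---|---|---|---|
| All selected sets | $1/2$ | $\rho^{-1/2}-1/(2\rho)$ | $\rho^{-1/2}-1/(2\rho)$ |
| No selection | $1/2$ | $1/2$ | $\rho^{-1/2}$ |

For example, at $d=4d_*$ selection worsens the exponent from $1/2$ to $3/8$. When $d\asymp N$ and $\tau\asymp N^{-1/2}$, Theorem 5.1 and part (d) together give the rate $e^{-\Theta(\sqrt{\log N})}$.

## 7 Conclusion

We quantified maximization bias for non-Gaussian test features and determined how accurately it can be removed. Affine corrections can fail in growing dimension, while deconvolution attains the optimal exponent.

Unlike Theorem 4.1, our high-dimensional results need symmetric training features. Sections 5 and 6 further require centered Gaussian training features of known covariance and the logistic link. Relaxing these conditions, and finding the constant in the exponent when $d\asymp N$, remain open.

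## A Proofs

### A.1 Proof of Theorem 4.1

For continuous $k$ of at most linear growth, let $\Phi_k(\beta,t)=\mathbb E_Q[k(X)\mathbf 1\{\beta^\top X\ge t\}]$. Choose coordinates with $\beta_*=re_1$, and write $x=(x_1,x')$ and $\beta=(\beta_1,\beta')$. Near $(\beta_*,q)$,
$$\Phi_k(\beta,t)=\int_{\mathbb R^{d-1}}\int_{(t-\beta'^\top x')/\beta_1}^\infty k(x)p(x)\,dx_1\,dx' .$$
The derivatives of the inner integral in $(\beta,t)$ are continuous and bounded by $C(1+\|x'\|)^{-d-1}$. So $\Phi_k$ is continuously differentiable there, and
$$\Phi_k(\beta_*+\Delta,q+t)-\Phi_k(\beta_*,q)=f(q)\mathbb E_Q[k(X)(\Delta^\top X-t)\mid U=q]+o(\|\Delta\|+|t|).$$

For $k=1$, the implicit function theorem gives $q_\alpha=q+\mathbb E_Q[\Delta^\top X\mid U=q]+o(\|\Delta\|)$. Now take $k(x)=\phi'(\beta_*^\top x)x_j$, multiply by $\Delta_j$, and sum over $j$:
$$\mathbb E_Q\big[\phi'(U)\Delta^\top X\,(w_\alpha-\mathbf 1\{U\ge q\})\big]=\phi'(q)f(q)\operatorname{Var}_Q(\Delta^\top X\mid U=q)+o(\|\Delta\|^2).$$
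Taylor's formula and dominated convergence then give
$$\alpha B_\alpha(\phi)=\mathbb E_Q\Big[\big(\phi'(U)\Delta^\top X+\tfrac12\phi''(U)(\Delta^\top X)^2\big)\mathbf 1\{U\ge q\}\Big]+\phi'(q)f(q)\operatorname{Var}_Q(\Delta^\top X\mid U=q)+o(\|\Delta\|^2).$$
Since $|B_\alpha|\le1$, the last term is at most $C\|\Delta\|^2$ in absolute value for every $\Delta$. By uniform integrability its expectation is $o(1/N)$. Taking expectations finishes the proof. ∎

### A.2 Proof of Theorem 4.2

Let $n=d-1$, and let $\Pi$ be the projection onto $\beta_*^\perp$. We need a variance bound that applies to discontinuous functions.

**Lemma A.1.** Under Assumption 3.2, every bounded measurable $H$ satisfies
$$\operatorname{Var}_u\big(\mathbb E_QH(X,u^\top X)\big)\le2L\,\mathbb E_Q\Big[\frac{\operatorname{Var}_uH(X,u^\top X)}{\|\Pi X\|^2}\mathbf 1\{\Pi X\ne0\}\Big].$$

*Proof.* Points with $\Pi x=0$ contribute a constant, so discard them. Put $\hat x=\Pi x/\|\Pi x\|$. Let $P_k$ be the Gegenbauer polynomials of $S^{n-1}$ with $P_k(1)=1$, and let $N_k$ be the dimension of the degree-$k$ harmonics. We use two standard facts (Atkinson and Han, 2012, Chapter 2).

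- The functions $Y_k(\hat x)=\sqrt{N_k}P_k(u^\top\hat x)\in L^2(u)$ satisfy $\langle Y_k(\hat x),Y_j(\hat x')\rangle=\delta_{jk}P_k(\hat x^\top\hat x')$.
- We have $tP_0=P_1$ and, for $k\ge2$,
$$tP_{k-1}(t)=\frac{k+n-3}{2k+n-4}P_k(t)+\frac{k-1}{2k+n-4}P_{k-2}(t).$$

Expand $H(x,u^\top x)=\sum_kf_k(x)Y_k(\hat x)$, so that its variance is $\sum_{k\ge1}f_k(x)^2$. For independent $X,X'\sim Q$, the left side of the lemma equals
$$\sum_{k\ge1}\mathbb E\big[f_k(X)f_k(X')P_k(\hat X^\top\hat X')\big].$$
Each $P_j$ defines a positive semidefinite kernel, and the coefficient of $P_k$ in the recurrence is at least $1/2$. Thus the $k$-th term is at most
$$2\Big\|\mathbb E_Q\Big[\Pi X\otimes\frac{f_k(X)Y_{k-1}(\hat X)}{\|\Pi X\|}\Big]\Big\|^2\le2L\,\mathbb E_Q\frac{f_k(X)^2}{\|\Pi X\|^2}.$$
The last step applies $\|\mathbb E_Q[Xy(X)]\|^2\le L\,\mathbb E_Qy(X)^2$ to each coordinate of the second factor, and uses $\|Y_{k-1}\|=1$. Summing over $k$ proves the lemma. ∎

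Condition on $(a,s)$, and assume $\tau>0$, since otherwise $\mathrm{Rem}=0$. We have $Z=U+\tau\|\Pi X\|W$, where $W=\sqrt n\,u^\top\hat X$ and $\mathbb E_uW^2=1$. For an interval $I$, define
$$D(I)=\mathbb E_Q[(\phi(Z)-\phi(U))\mathbf 1\{Z\in I\}],\qquad F_I(\theta,\sigma)=\int_I(\phi(z)-\phi(\theta))n_\sigma(z-\theta)\,dz,$$
with $F_I(\theta,0)=0$. The weight $w_\alpha$ is a convex combination of the indicators of two half-lines in $Z$ with endpoint $q_\alpha/a$. It therefore suffices to bound
$$\sup_I|D(I)-\mathbb E_QF_I(U,\tau\|X\|)|$$
over right half-lines, including $\mathbb R$.

*Fluctuations.* Define $D^+$ like $D$, but with $|\phi(Z)-\phi(U)|$. The measure
$$\mathsf m(I)=\mathbb E_Q\mathbb E_u[W^2\mathbf 1\{Z\in I,\ \Pi X\ne0\}]$$
is atomless and has mass at most one. Lemma A.1 and Cauchy–Schwarz give
$$\operatorname{Var}D(I),\ \operatorname{Var}D^+(I)\le2LK^2\tau^2\mathsf m(I),\qquad \mathbb ED^+(I)\le K\tau\sqrt{Ld\,\mathsf m(I)} .$$

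We apply the Rademacher–Menshov dyadic argument. For $0\le j\le k=\lceil\log_2d\rceil$, take nested partitions of $\mathbb R$ into $2^j$ intervals of equal $\mathsf m$-mass. At each level, summing the variances gives
$$\mathbb E\max_I|D(I)-\mathbb ED(I)|\le\sqrt{2L}K\tau,$$
and the same holds for $D^+$.

A half-line is a disjoint union of at most one cell per level and a subset of one finest cell $I$. That subset contributes at most $|D^+(I)-\mathbb ED^+(I)|+2\mathbb ED^+(I)$, and $\mathbb ED^+(I)\le K\tau\sqrt L$. Hence, over half-lines,
$$\mathbb E\sup_I|D(I)-\mathbb ED(I)|\le CK\sqrt L\,\tau\log d .$$

*Mean.* The total variation distance between $W$ and $G$ is at most $C/n$ (Diaconis and Freedman, 1987). Under a maximal coupling, replacing $W$ by $G$ changes $\mathbb ED(I)$ by at most
$$K\tau\,\mathbb E_Q\|X\|\cdot\mathbb E[(|W|+|G|)\mathbf 1\{W\ne G\}]\le CK\sqrt L\,\tau .$$
The result is $\mathbb E_QF_I(U,\tau\|\Pi X\|)$. Finally,
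$$|\partial_\sigma F_I|\le K\,\mathbb E|G(G^2-1)|,\qquad \mathbb E_Q(\|X\|-\|\Pi X\|)\le\mathbb E_Q|U|/r\le\sqrt L .$$
So replacing $\|\Pi X\|$ by $\|X\|$ costs at most $CK\sqrt L\tau$. ∎

### A.3 Proof of Theorem 5.1

Here $\lesssim$ hides a factor $C(\log N)^C$. Let $A(\sigma)=\exp\{\frac12(\ell-\pi/\sigma)_+^2\}$.

**Lemma A.2.** Let $0<\bar\sigma\le2\ell$ and $A=A(\bar\sigma)$. For $|t|\le\bar t$ and $\sigma,\sigma'\in[0,\bar\sigma]$,
$$\mathbb E\psi_t(\theta+\sigma G,\sigma)+\varepsilon\psi_t(\theta,\sigma)=F_{[t,\bar t]}(\theta,\sigma), \tag{3}$$
$$|\psi_t|+|\partial_z\psi_t|\lesssim A,\qquad|\psi_t(z,\sigma)-\psi_t(z,\sigma')|\lesssim A(|\sigma-\sigma'|+\varepsilon). \tag{4}$$

*Proof.* At $\sigma=0$, both $\psi_t$ and $F$ vanish. For $\sigma>0$, put $x=\sigma\nu$, $y=\sigma(\omega+\nu)$ and
$$\mathcal R=e^{-\pi|\omega|}\frac{\gamma(x)+\gamma(y)}{\gamma(y)+\varepsilon}.$$

We bound $\mathcal R$ in two ways. Let $y_0=\min(|y|,\ell)$ and $b=(y_0-|x|)_+$. Then $\gamma(y)+\varepsilon\ge\gamma(y_0)$, $|\omega|\ge b/\sigma$, and $(y_0^2-x^2)/2\le b\ell-b^2/2$. Therefore
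$$\mathcal R\le1+e^{b(\ell-\pi/\sigma)-b^2/2}\le2A .$$
Also $\gamma(z)\le2e^{-|z|/(2\ell)}$ and $|y|\ge|x|-2\ell|\omega|$, so
$$\mathcal R\le4e^{\ell^2/2}e^{-(|\omega|+|x|)/(2\ell)} .$$
The geometric mean of these bounds, with weights $1-\ell^{-2}$ and $\ell^{-2}$, gives $\mathcal R\le CAe^{-(|\omega|+|x|)/(2\ell^3)}$.

Next, $|y^2-x^2|=\sigma|\omega||x+y|$, and
$$|\gamma(y)-\gamma(x)|\le|y^2-x^2|(\gamma(x)+\gamma(y)),$$
$$\sigma\partial_\sigma(\gamma(y)-\gamma(x))=-y^2(\gamma(y)-\gamma(x))-(y^2-x^2)\gamma(x).$$
Moreover, $|\sigma\partial_\sigma\log(\gamma(y)+\varepsilon)|\le y^2$ and $|\omega/\sinh\pi\omega|\le C(1+|\omega|)e^{-\pi|\omega|}$. It follows that
$$|M_\sigma|+|\sigma\partial_\sigma M_\sigma|\le C\sigma(1+|\omega|)(1+|x|+|y|)^3\mathcal R .$$
Absorbing the polynomial factors into the exponential yields
$$(1+|\omega|)\big(|M_\sigma|+|\sigma\partial_\sigma M_\sigma|\big)\lesssim\sigma A\,e^{-(|\omega|+\sigma|\nu|)/(4\ell^3)} .$$

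We have $|k_t(\nu)|\lesssim(1+|\nu|)^{-1}$ and $1+|\omega+\nu|\le(1+|\omega|)(1+|\nu|)$. Integration gives the first bound in (4), and also
$$\sigma^{-1}|\psi_t|+|\partial_\sigma\psi_t|\lesssim A\log(2+1/\sigma).$$
In particular, $\psi_t$ is continuous at $\sigma=0$. Integrating in $\sigma$, separately below and above $\varepsilon$, gives the second bound in (4).

For (3), use the classical integral
$$\phi(z)-\tfrac12=\int_0^\infty\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega . \tag{5}$$
It gives $\phi(z)-\phi(\theta)=\int_{\mathbb R}(e^{i\omega z}-e^{i\omega\theta})/(2i\sinh\pi\omega)\,d\omega$. By Fubini and Parseval,
$$F_{[t,\bar t]}(\theta,\sigma)=\frac1{2\pi}\iint k_t(\nu)\frac{\gamma(y)-\gamma(x)}{2i\sinh\pi\omega}e^{i(\omega+\nu)\theta}\,d\nu\,d\omega .$$
The left side of (3) multiplies the integrand of $\psi_t(\theta,\sigma)$ by $\gamma(y)+\varepsilon$, which gives the same expression. ∎

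We also use a Gaussian coupling. Take independent $\zeta\sim\mathcal N(0,1)$ and $\chi\sim\chi_{d-1}$, and set $\mathbf g=\zeta\beta_*/r+\chi u$. Then $\mathbf g\sim\mathcal N(0,I_d)$ is independent of $(a,s)$, and
$$\mathbb E\|\sqrt{d-1}\,u-\mathbf g\|^2=1+\mathbb E(\chi-\sqrt{d-1})^2\le3 . \tag{6}$$

Now condition on $(a,s)$. Put $\bar\sigma=\tau\sqrt{Ld}$, $A=A(\bar\sigma)$ and $\delta_N=\tau+1/(N\tau)\ge2\varepsilon$. The error is at most one, and $A\varepsilon\ge e^{-\pi}$ if $\bar\sigma\ge\ell$. We may therefore assume $\bar\sigma\le\ell$ and $\delta_N\le1$. Then $d\le N^2\ell^2$, so $\log d\lesssim1$.

*Step 1: the scalar estimates.* Stein's identity gives $\mathbb EW_i=\kappa(r)\beta_*$, and clearly $\mathbb EW_iW_i^\top=I/4$. Let $\mu_1=v^\top\mathbb EW_i$, $\mu_2=\|(I-vv^\top)\mathbb EW_i\|$ and $\lambda=\|\hat\beta\|/a\in[r_0,C\ell]$. By (1),
$$\mu_1=\kappa(r)r^2/\lambda\ge c/\ell,\qquad \mu_2=\kappa(r)r\tau\sqrt{d-1}/\lambda\ge c\tau\sqrt d/\ell .$$
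Hence Step 3 of the algorithm, applied to $(\mu_1,\mu_2)$, returns $(r,\lambda,\tau)$ exactly.

Given $\hat\beta$, the U-statistic in Step 2 of the algorithm has mean $\mu_2^2$ and variance at most $\mu_2^2/m+d/m^2$. Since $|\sqrt{x_+}-\mu_2|\le|x-\mu_2^2|/\mu_2$, the error $\mathsf e=|\hat\mu_1-\mu_1|+|\hat\mu_2-\mu_2|$ satisfies
$$\mathbb E\,\mathsf e\le2m^{-1/2}+\sqrt d/(m\mu_2)\lesssim\delta_N .$$
By Markov's inequality, we may restrict to $\{\mathsf e\le c'\ell^{-5}\}$, for a small constant $c'$, at cost $\lesssim\delta_N$.

The derivative of $r\kappa(r)=\mathbb E[G\phi(rG)]$ is $\mathbb E[G^2\phi'(rG)]\ge c$ on $[0,R]$. So on this event,
$$|\hat\lambda-\lambda|+\sqrt d\,|\hat\tau-\tau|\le C\ell^2\mathsf e .$$
In particular, $|\hat\lambda/\lambda-1|\le\frac12$ and $\hat\tau\sqrt{Ld}\le\bar\sigma+\ell^{-3}$. The function $\log A(\cdot)$ is $\ell^3$-Lipschitz, so (4) holds with our $A$ for all noise levels up to $\bar\sigma+\ell^{-3}$.

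*Step 2: the threshold.* Theorem 4.2 gives
$$V(\alpha)=\mathbb E_Q[\phi(Z)w_\alpha]-\mathbb E_QF_{[q_\alpha/a,\infty)}(U,\tau\|X\|)-\mathrm{Rem}_\alpha,\qquad\mathbb E\|\mathrm{Rem}\|_\infty\lesssim\tau .$$
Replacing $Z=\lambda v^\top X$ by $\hat Z$ in the first term costs at most $\sqrt L|\hat\lambda-\lambda|$. Let $\mathbb E'_Q$ denote integration over $\{\|X\|^2\le Ld\}$. Replacing $\mathbb E_Q$ by $\mathbb E'_Q$ in the second term costs at most $Q(\|X\|^2>Ld)$.

For $\sigma\le\ell$, the region $|z|>\bar t$ contributes at most $\mathbb P(|\sigma G|>\bar t/2)+e^{-\bar t/2}\le2\varepsilon$ to $F$. The integrand of $F$ is bounded by one. Also, $\hat t_\alpha$ is within $\varepsilon+2\bar t|\hat\lambda/\lambda-1|$ of the projection of $q_\alpha/a$ onto $[-\bar t,\bar t]$. So replacing the interval by $[\hat t_\alpha,\bar t]$ costs $\lesssim\varepsilon+\mathsf e$, uniformly in $\alpha$.

*Step 3: deconvolution.* It remains to bound
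$$\max_{t\in\mathcal T}\big|\mathbb E'_Q\psi_t(\hat Z,\hat\tau\|X\|)-\mathbb E'_QF_{[t,\bar t]}(U,\tau\|X\|)\big| .$$
By (4) and Assumption 3.2, replacing the first term by $\Psi_t(\mathbf g)=\mathbb E'_Q\psi_t(U+\tau\mathbf g^\top X,\tau\|X\|)$ costs
$$\lesssim A\big(\varepsilon+\mathsf e+\tau\|\sqrt{d-1}\,u-\mathbf g\|\big).$$
By (6), this has expectation $\lesssim A\delta_N$.

Each $\Psi_t$ is Lipschitz with constant $\lesssim A\tau$. Gaussian concentration and $\log|\mathcal T|\lesssim1$ give $\mathbb E\max_t|\Psi_t-\mathbb E\Psi_t|\lesssim A\tau$. Finally, (3) and (4) give $|\mathbb E\Psi_t-\mathbb E'_QF_{[t,\bar t]}|\lesssim A\varepsilon$. Adding the errors proves the theorem. ∎

### A.4 The MLE and Example 1

**Lemma A.3.** If $d\to\infty$ and $d=o(N)$, the logistic MLE satisfies, uniformly over $r\in[r_0,R]$,
$$a=1+o_P(1),\qquad s^2=(1+o_P(1))\frac{d}{N\kappa(r)} .$$

*Proof.* Let $\mathcal L$ be the average logistic loss, $H=\mathbb E\nabla^2\mathcal L(\beta_*)\succeq cI$, and $\delta=(d/N)^{1/4}$. We use two standard facts (Vershynin, 2018, Chapters 4 and 7):

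- The sample second-moment matrix of $N$ i.i.d. vectors with bounded sub-Gaussian norm has operator-norm error $O_P(\sqrt{d/N})$ when $d\le N$.
- A standard Gaussian $k\times d$ matrix has norm above $\sqrt k+\sqrt d+t$ with probability at most $2e^{-ct^2}$.

The first gives $\|\nabla^2\mathcal L(\beta_*)-H\|=o_P(1)$. By the second, the design matrix has squared norm at most $4N$ with probability tending to one. A union bound over $e^{o(N)}$ subsets also shows that all submatrices with $\lceil4\delta N\rceil$ rows have squared norm $o_P(N)$, uniformly.

If $\|\beta-\beta_*\|\le\delta$, at most $4\delta N$ rows have $|(\beta-\beta_*)^\top X_i|>\sqrt\delta$. Splitting the Hessian over these rows and the rest gives
$$\sup_{\|\beta-\beta_*\|\le\delta}\|\nabla^2\mathcal L(\beta)-H\|\le4\sqrt\delta+o_P(1).$$
Since $\|\nabla\mathcal L(\beta_*)\|=O_P(\delta^2)$, convexity places the minimizer inside this ball with probability tending to one, and
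$$\hat\beta-\beta_*=-H^{-1}\nabla\mathcal L(\beta_*)+o_P(\delta^2).$$
Thus $a\to1$. On $\beta_*^\perp$, the matrix $H$ acts as $\kappa(r)I$. Moreover, $\|\Pi\nabla\mathcal L(\beta_*)\|^2$ is distributed as
$$N^{-2}\sum_i(Y_i-\phi(\beta_*^\top X_i))^2\,\chi^2_{d-1}=(1+o_P(1))\kappa(r)d/N .$$
This gives the formula for $s^2$. ∎

*Proof of the claims in Example 1.* The scores are $S_j=\pm a+s\sqrt d\,u_j$, and $\max_j\sqrt d|u_j|=O_P(\sqrt{\log d})$. By Lemma A.3, they converge uniformly to $\pm1$ in probability.

Suppose $g(S)=\phi(\lambda S+b)$ has $|B_{1/2}|,|B_1|\le\sqrt{d/N}$. Its averages over the two groups are then $\phi(\pm1)+o(1)$. The intermediate value theorem forces $\lambda\to1$ and $b\to0$. The true rate is constant on the top group, so (6) and the law of large numbers give
$$B_{1/4}(g)-B_{1/2}(g)=\big(\phi'(1)\sqrt{2/\pi}+o_P(1)\big)s\asymp\sqrt{d/N}.$$
The claim for our correction follows from Theorem 5.1, Corollary 5.2 and Lemma A.3. ∎

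### A.5 Proof of Theorem 6.1

**Upper bounds.** The function $\kappa$ is strictly decreasing. By Lemma A.3, with probability tending to one uniformly over $\mathcal P$, we have $a>0$, $\tau\asymp\varepsilon$ and $(\tau^2Ld)^{-1}\ge(1-\eta/2)J$.

As a function of $J$, $\Lambda$ is nondecreasing, concave and zero at zero. So Theorem 5.1 bounds the conditional expected error by $C(\log N)^Ce^{-(1-\eta/2)\Lambda}$. Since $J\to\infty$, we have $\Lambda\ge c\ell$, and Markov's inequality proves (a).

For the upper bound in (c), replace $\psi_t$ by $\int M_\sigma(\omega,0)e^{i\omega z}d\omega$. It satisfies (3) with $F_{\mathbb R}$ on the right. With $x=0$, the first bound on $\mathcal R$ improves to
$$\mathcal R\le2e^{y_0^2/2-\pi y_0/\sigma}\le2A_0(\sigma),\qquad A_0(\sigma)=\exp\{(\ell^2/2-\pi\ell/\sigma)_+\},$$
by convexity in $y_0\in[0,\ell]$. The function $\log A_0$ is again $\ell^3$-Lipschitz. Appendix A.3 now applies with $A_0$, without the integral over $\nu$ or the threshold step. Since $\varepsilon A_0(J^{-1/2})=e^{-\Lambda_0}$, the preceding argument gives the claim.

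**The two priors.** Let $Q$ be uniform on $\{\sqrt{Ld}\,e_j\}_{j\le d}$. Put $\theta=\sqrt{Ld}\,\beta_*$ and $N'=N+m$. Fix $0<\delta<\min\{1,(R-r_0)/2\}$, and set
$$v_0=L(R-\delta)^2,\qquad J'=\frac1{v_0}+\frac{N'\kappa(R-2\delta)}{Ld\cos^4\delta},\qquad T=\sqrt{(1+\delta)J'\log d}.$$
Let $p_0$ be the $\mathcal N(0,v_0)$ density, and let $p_\pm(z)=(1\pm\sin Tz)p_0(z)$. Draw the $\theta_j$ i.i.d. from $p_+$, $p_-$ or $p_0$. Call the resulting laws of the labeled data $\mathcal D$, respectively, $\mathbb P_+$, $\mathbb P_-$ and $\mathbb P_0$. Under each prior, $\|\beta_*\|^2\sim(R-\delta)^2\chi_d^2/d$, so $(\beta_*,Q)\in\mathcal P$ with probability tending to one.

**Lemma A.4.** If $d\to\infty$ and $d=O(N)$, then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$.

*Proof.* Draw independent uniform signs $\xi_j$, and then independent $\theta_j\sim p_{\xi_j}$. The data have marginal law $\mathbb P_0$. Multiplying the design columns by $\xi$ carries the conditional law of $\mathcal D$ given $\xi$ to $\mathbb P_+$, and preserves $\mathbb P_0$. The same holds for $-\xi$ and $\mathbb P_-$. Hence $\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)$ equals the mutual information $I(\xi;\mathcal D)$. The chain rule and independence of the coordinates give
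$$I(\xi;\mathcal D)\le d\,I(\xi_1;\mathcal D,\theta_{-1})\le d\,\mathbb E|\Upsilon|^2,\qquad \Upsilon=\mathbb E[e^{iT\theta_1}\mid\mathcal D,\theta_{-1}]. \tag{7}$$
The last step uses $\mathbb E[\xi_1\mid\theta,\mathcal D]=\sin T\theta_1$ and $\mathrm{KL}\le\chi^2$.

Condition on the design and on $\theta_{-1}$. Let $\mathsf f_z(y)$ be the likelihood of the label vector $y$ at $\theta_1=z$. The corresponding logits $U_i(z)$ are affine in $z$, with slopes $x_i=X_{i1}/\sqrt{Ld}$. Put $t=T/J'$ and
$$\mathcal E=\{\max_i|tx_i|\le\delta\}\cap\{\|\theta_{-1}\|\ge\sqrt{Ld}(R-2\delta)\}.$$
Since $t^2\le Cd\log d/N$, we have $\mathbb P(\mathcal E^c)\le2N'e^{-cN/\log d}+e^{-cd}=o(1/d)$.

On $\mathcal E$, the likelihood is bounded and analytic in the strip $0\le\operatorname{Im}z\le t$. Shift the contour by $it$, apply Cauchy–Schwarz, and use $|p_0(z+it)|^2=e^{t^2/v_0}p_0(z)^2$. The conditional mean of $|\Upsilon|^2$ is then
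$$\sum_y\frac{|\int p_0(z)\mathsf f_z(y)e^{iTz}dz|^2}{\int p_0(z)\mathsf f_z(y)\,dz}\le e^{-2Tt+t^2/v_0}\int p_0(z)\sum_y\frac{|\mathsf f_{z+it}(y)|^2}{\mathsf f_z(y)}\,dz .$$
For real $U$ and $|b|\le\delta$, we have $|\phi'(U+ib)|\le\phi'(U)/\cos^2\delta$. The last sum therefore equals
$$\prod_i\Big(1+\frac{|\phi(U_i+itx_i)-\phi(U_i)|^2}{\phi'(U_i)}\Big)\le\prod_i\Big(1+\frac{t^2x_i^2\phi'(U_i)}{\cos^4\delta}\Big).$$

For standard Gaussian $X$, the matrix $\mathbb E[\phi'(\beta^\top X)XX^\top]$ has eigenvalues $\kappa(\|\beta\|)$ and $\mathbb E[G^2\phi'(\|\beta\|G)]$. The second is at most the first, because $\phi'(z)$ decreases in $|z|$. Averaging the product over the independent rows thus bounds it by $e^{t^2(J'-1/v_0)}$ whenever $\|\theta_{-1}\|\ge\sqrt{Ld}(R-2\delta)$. Consequently,
$$\mathbb E[|\Upsilon|^2\mathbf 1_{\mathcal E}]\le e^{-2Tt+J't^2}=d^{-1-\delta}.$$
So the bound (7) tends to zero, and Pinsker's inequality finishes the proof. ∎

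**Separation of the targets.** By (5), for $t\ge1$,
$$\Xi(t):=\int(\phi(z)-\tfrac12)\sin(tz)p_0(z)\,dz=\int_0^\infty\frac{e^{-v_0(t-\omega)^2/2}-e^{-v_0(t+\omega)^2/2}}{2\sinh\pi\omega}\,d\omega\ge ce^{-\pi t}.$$
The inequality follows by keeping only $\omega\in[t,t+1]$ in the nonnegative integrand. Since $\phi-\frac12$ is odd, for $0\le\omega\le T-1$ we obtain
$$\pm\int(\phi(z)-\tfrac12)\cos(\omega z)p_\pm(z)\,dz=\frac{\Xi(T-\omega)+\Xi(T+\omega)}2\ge ce^{-\pi(T-\omega)}. \tag{8}$$

**Proof of (b).** Put $\epsilon_*=e^{-(1+\eta)\Lambda}$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $(1+\eta/2)\Lambda\ge\ell^2/2$.* Then $\epsilon_*=o(N^{-1/2})$. Compare $\beta_*=rd^{-1/2}(1,\dots,1)$ at $r=R$ and $r=R-C\epsilon_*$. For large $C$, the values $V(1)=\phi(\sqrt Lr)$ differ by more than $2\epsilon_*$. The KL divergence between the two data laws is at most $N'C^2\epsilon_*^2/8\to0$. Le Cam's two-point bound gives the claim.

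*Case 2: $(1+\eta/2)\Lambda<\ell^2/2$.* Then $\pi^2J<\ell^2$, so $d\ge cN/\log N$ and
$$\Lambda=\pi\ell\sqrt J-\pi^2J/2\ge\pi\ell\sqrt J/2 .$$
Let $S_j$ be the score of candidate $j$. Take $\nu=\pi J$, and consider
$$\Gamma=\frac1d\sum_j(\phi(\theta_j)-\tfrac12)\cos(\nu S_j).$$

First, an estimate of $V$ gives an estimate of $\Gamma$. Order the scores decreasingly and put $V(0)=0$. Then
$$\Gamma=\sum_k\cos(\nu S_{(k)})\Big[V\big(\tfrac kd\big)-V\big(\tfrac{k-1}d\big)-\tfrac1{2d}\Big].$$
Define $\tilde\Gamma$ by substituting $\tilde V$, with $\tilde V(0)=0$. Summation by parts and $\max_j|S_j|=O_P(\ell)$ give
$$|\tilde\Gamma-\Gamma|\le(1+2\nu\max_j|S_j|)\|\tilde V-V\|_\infty=O_P(\ell^3)\|\tilde V-V\|_\infty. \tag{9}$$

Second, the sign of $\Gamma$ identifies the prior. Put $\sigma=s\sqrt L$, so that $S_j=a\theta_j+\sigma\sqrt d\,u_j$. By Lemma A.3, $a\to1$, and $\sigma^2\le1/J$ with probability tending to one. By (6), replacing $\sqrt d\,u$ by $\mathbf g$ changes $\Gamma$ by $O_P(\nu/\sqrt d)$. The vector $\mathbf g$ is independent of $(\theta,a,s)$, so Chebyshev's inequality gives
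$$\Gamma=e^{-\nu^2\sigma^2/2}\,\frac1d\sum_j(\phi(\theta_j)-\tfrac12)\cos(a\nu\theta_j)+O_P\Big(\frac{1+\nu}{\sqrt d}\Big).$$

The average $d^{-1}\sum_j(\phi(\theta_j)-\frac12)\cos(\omega\theta_j)$ is within $O_P((1+\nu)/\sqrt d)$ of its mean, uniformly over $\omega\in[0,2\nu]$. Indeed, its centered value at zero and its centered derivative at each $\omega$ have $L^1$ norm $O(d^{-1/2})$. Also, $T\ge(1+\delta/4)\ell\sqrt J$ for large $N$, and $\nu\le\ell\sqrt J$. Hence $a\nu\le T-1$ with probability tending to one. By (8), under the prior $p_\pm$,
$$\pm\Gamma\ge c\exp\{-\pi T+\pi a\nu-\nu^2/(2J)\}-O_P(\ell^3N^{-1/2}).$$

The exponent equals $-\pi T+\pi^2J/2+o_P(J)$. The ratio $T/(\ell\sqrt J)$ tends to one as $N\to\infty$ and then $\delta\to0$. For small $\delta$, the first term is therefore at least $2e^{-(1+\eta/4)\Lambda}$ with probability tending to one. The second term is negligible, since $N^{-1/2}<e^{-(1+\eta/2)\Lambda}$ and $\Lambda\ge c\ell$. So $\pm\Gamma\ge e^{-(1+\eta/4)\Lambda}$ with probability tending to one.

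By (9), whenever $\|\tilde V-V\|_\infty\le\epsilon_*$, the sign of $\tilde\Gamma$ identifies the prior, outside an event of vanishing probability. By Lemma A.4, the two error probabilities of any test sum to at least $1-o(1)$. This proves (b).

**Lower bounds in (c) and (d).** For any learner, $V(1)=d^{-1}\sum_j\phi(\theta_j)$. Taking $\omega=0$ in (8) gives, under $p_\pm$,
$$\pm\big(V(1)-\tfrac12\big)\ge ce^{-\pi T}-O_P(d^{-1/2}). \tag{10}$$

For (c), if $(1+\eta/2)\Lambda_0\ge\ell^2/2$, use Case 1. Otherwise $\Lambda_0=\pi\ell\sqrt J$ and $d\ge cN/\log N$. For small $\delta$, the right side of (10) is then at least $e^{-(1+\eta/4)\Lambda_0}$ with probability tending to one, and Lemma A.4 applies as before.

For (d), we have $J'\asymp1$ and $T\asymp\sqrt{\log N}$, so the first term in (10) dominates. Lemma A.4 again completes the proof. ∎
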